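\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\range}[1]{\llbracket #1 \rrbracket}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\LeakS}{\mathcal{L}_\star}

\begin{document}
\title{Computing Maximal Non-stochastic Brute-Force\\
Guessing Leakage by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Ding and Farokhi for the
maximal non-stochastic brute-force guessing leakage from private data $X$ to
released data $Y$. An observation of $Y$ partitions the range of $X$: the
values that remain possible form one block, and each excluded value forms a
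block by itself. No attribute of $X$ takes more values on another block than
on the first. The observation therefore divides the cost of guessing an
attribute by at most the number of blocks, and by exactly this number when the
attribute is the block containing $X$. This proves the formula. The case of
equality also identifies all worst-case attributes.
\end{abstract}

\section{Introduction}

A curator who releases data rarely knows which private attribute an adversary
will try to infer. A useful measure of privacy must thus account for every
attribute, and yet be easy to evaluate. For random variables, maximal
leakage~\cite{issa} meets both needs when the adversary guesses once.
Adversaries who keep guessing until they succeed are studied
in~\cite{osia,kurri}.

When no probability distribution is available, data can be modelled by
uncertain variables~\cite{nair}, and leakage can be measured by the reduction
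in the number of possible values~\cite{farokhi}. Ding and
Farokhi~\cite{itw,df} maximized this reduction over all attributes of $X$.
Their main result~\cite[Proposition~4]{df} expresses the maximum through the
size of the range of $X$ and the size of its smallest conditional range given
$Y$.

The proof is the same in~\cite{itw} and~\cite{df}, and we know of no other. It
establishes an auxiliary inequality between differences of cardinalities by
contradiction, converts it to a bound on a ratio, and passes from a minimizing
observation for the attribute to one for $X$. A separate construction then
supplies the lower bound.

\textbf{Contributions}: This paper obtains both bounds from a single partition
of the range of $X$.

1) We prove the formula, including the attainment of the maximum, by one union
bound and an attribute for which that bound is tight. The proof uses only the
definitions.

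2) We read off from the same bound that, unless $X$ and $Y$ are unrelated, the
worst-case attributes constructed in~\cite{df} are the only ones up to
relabelling.

The formula and the extremal attribute are due to~\cite{itw,df}. Treating one
observation at a time is familiar from pointwise leakage
measures~\cite{pml,kurri}, and the union bound is standard. The new step is to
use the partition defined by the extremal attribute to bound every other
attribute. Appendix~\ref{app:compare} compares the two proofs.

\textbf{Organization}: Section~\ref{sec:uv} fixes the notation.
Section~\ref{sec:leak} states and proves the formula.
Section~\ref{sec:worst} describes the worst-case attributes, and
Section~\ref{sec:conc} concludes. Infinite ranges are treated in
Appendix~\ref{app:infinite}.

\section{Uncertain Variables}\label{sec:uv}

The notation follows~\cite{nair,df}. An \emph{uncertain variable} (uv) is a
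function on a nonempty set $\Omega$. The \emph{range} of a uv $X$ and its
\emph{conditional range} given a value $y\in\range{Y}$ of a uv $Y$ are
\begin{align*}
\range{X}&:=\{X(\omega):\omega\in\Omega\},\\
\range{X|y}&:=\{X(\omega):\omega\in\Omega,\ Y(\omega)=y\}.
\end{align*}
Each $\range{X|y}$ is a nonempty subset of $\range{X}$. We call $X$ and $Y$
\emph{unrelated} if $\range{X|y}=\range{X}$ for every $y\in\range{Y}$. As
in~\cite{df}, ranges are finite unless stated otherwise. Logarithms have any
fixed base greater than one.

An \emph{attribute} of $X$ is a uv $U=g\circ X$, where $g$ is any function on
$\range{X}$. Its ranges are the images
\[
\range{U}=g(\range{X}),\qquad \range{U|y}=g(\range{X|y}).
\]

\section{Information Leakage in Brute-Force Guessing}\label{sec:leak}

An adversary who tests candidates for $U$ one by one needs up to
$|\range{U}|$ trials. After observing $y$, it needs up to $|\range{U|y}|$.
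The following two measures compare these costs
\cite[Definitions~1 and~2]{df}.

\begin{definition}[Brute-Force Guessing Leakage]\label{def:leak}
The leakage of an attribute $U$ to $Y$ is
\[
\Leak(U\to Y):=\max_{y\in\range{Y}}\log\frac{|\range{U}|}{|\range{U|y}|}.
\]
\end{definition}

\begin{definition}[Maximal Leakage]
The maximal non-stochastic brute-force guessing leakage is
\[
\LeakS(X\to Y):=\sup_{U}\Leak(U\to Y),
\]
where $U$ runs over all attributes of $X$ with finite range.
\end{definition}

For $y\in\range{Y}$, let $\mathcal{P}_y$ be the partition of $\range{X}$ into
the block $\range{X|y}$ and one singleton for each remaining element. The
number of blocks is
\[
N(y):=|\range{X}|-|\range{X|y}|+1.
\]
Let $U_y$ be the attribute whose value is the block of $\mathcal{P}_y$ that
contains $X$. We can now state and prove the result of Ding and Farokhi.

\begin{proposition}[Formula for Maximal Leakage]\label{prop:main}
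For all uvs $X$ and $Y$ with finite ranges,
\[
\LeakS(X\to Y)=
\log\Big(|\range{X}|-\min_{y\in\range{Y}}|\range{X|y}|+1\Big).
\]
The supremum is attained by $U_{y^*}$ for every $y^*$ that minimizes
$|\range{X|y}|$.
\end{proposition}

\begin{IEEEproof}
Fix $y$. An attribute $U=g\circ X$ takes $|\range{U|y}|\geq1$ values on the
block $\range{X|y}$ and one value on each other block. Hence
\begin{equation}\label{eq:union}
|\range{U}|\leq\sum_{B\in\mathcal{P}_y}|g(B)|\leq N(y)\,|\range{U|y}|.
\end{equation}
Equality holds for $U_y$, which has $N(y)$ values in all and one value given
$y$. Thus the largest ratio $|\range{U}|/|\range{U|y}|$ over all attributes is
$N(y)$, attained by $U_y$. Taking logarithms and maximizing over $y$ gives both
claims, since the maximizations over $U$ and $y$ commute.
\end{IEEEproof}

\begin{remark}[Entropy Interpretation]
Write $H_0(U):=\log|\range{U}|$ and
$H_0(U|V):=\max_{v\in\range{V}}\log|\range{U|v}|$, as in~\cite{nair}. The
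proof shows that $\log|\range{U|y}|=H_0(U|U_y)$ for every attribute $U$. So
\eqref{eq:union} is an instance of the standard inequality
\[
H_0(U)-H_0(U|V)\leq H_0(V),
\]
with $V=U_y$. This explains the formula: observing $y$ helps the adversary
exactly as much as observing $U_y$ does in the worst case, and $U_y$ cannot
reveal more than its own entropy $\log N(y)$.
\end{remark}

\section{Worst-Case Attributes}\label{sec:worst}

If $X$ and $Y$ are unrelated, every attribute has zero leakage. In all other
cases, equality in~\eqref{eq:union} determines the attributes at greatest
risk.

\begin{corollary}[All Worst-Case Attributes]\label{cor:unique}
Suppose that $X$ and $Y$ are not unrelated. An attribute $U$ satisfies
$\Leak(U\to Y)=\LeakS(X\to Y)$ if and only if it is a one-to-one relabelling
of $U_{y^*}$ for some $y^*$ that minimizes $|\range{X|y}|$.
\end{corollary}

\begin{IEEEproof}
Relabelling does not change leakage, so Proposition~\ref{prop:main} gives
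sufficiency. Conversely, let $U=g\circ X$ attain the supremum, and let $y^*$
attain the maximum in Definition~\ref{def:leak} for this $U$. Then
\[
|\range{U}|/|\range{U|y^*}|=\max_{y\in\range{Y}}N(y)\geq2.
\]
By~\eqref{eq:union}, $y^*$ maximizes $N$ and both inequalities are tight at
$y^*$. The first equality says that the images of the blocks are disjoint. The
second says that these images have the same size. This size is one, because
$N(y^*)\geq2$ implies that some block is a singleton. So $g$ gives each block
one label, and different blocks have different labels.
\end{IEEEproof}

\begin{example}[Majority Vote]
Consider the voting example of~\cite{df} with three voters. Here
$\range{X}=\{0,1\}^3$ and $Y$ is the majority. Each result leaves four ballots
possible and excludes the other four, so there are five blocks and
$\LeakS(X\to Y)=\log5$. By Corollary~\ref{cor:unique}, there are exactly two
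worst-case attributes up to relabelling. Each merges the ballots giving one
result and distinguishes all the ballots giving the other.
\end{example}

\begin{remark}[Failure of Additivity]
The additivity asserted in~\cite[Proposition~3(e)]{df} does not hold in
general. Let $X=(X_1,X_2)$ have range $\{0,1\}^2$, and let $Y=(Y_1,Y_2)$ with
$Y_1=X_1$ and $Y_2$ constant. The pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ are
unrelated. Their leakages are $\log2$ and $0$, under either $\Leak$ or
$\LeakS$, whereas $\LeakS(X\to Y)=\log3$. The worst-case attributes take three
values, so they are not pairs of separate attributes of $X_1$ and $X_2$.
Neither proof of Proposition~\ref{prop:main} uses additivity.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

We proved the formula for maximal non-stochastic brute-force guessing leakage
by counting the values of an attribute block by block. One partition gave the
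upper bound, the attribute attaining it, and the list of all such attributes.
A natural next question is the maximal leakage over a restricted class of
attributes, such as monotone functions of ordered data. The
bound~\eqref{eq:union} still applies, but $U_y$ need not belong to the class.

\appendices

\section{Comparison with the Earlier Proof}\label{app:compare}

The proof in~\cite[Appendix~C]{df} has four steps.
\begin{enumerate}
\item It shows that
$|\range{X}|-|\range{U}|\geq|\range{X|y}|-|\range{U|y}|$, by assuming the
opposite and comparing the complements of the two conditional ranges.
\item It rearranges this inequality, divides by $|\range{U|y}|$, and bounds
the resulting fraction.
\item It chooses a minimizer of $|\range{U|y}|$ and passes to the minimum of
$|\range{X|y}|$.\footnote{This passage is written there as an equality. The
two minimizers can differ, so it should be an inequality, which is all that
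the argument needs.}
\item It chooses a minimizer of $|\range{X|y}|$, constructs an attribute from
it, and computes the leakage of that attribute over all observations.
\end{enumerate}
Both proofs rest on the fact that a function cannot enlarge a set; indeed, the
inequality in the first step is equivalent to the left inequality
in~\eqref{eq:union}. Counting by blocks makes this immediate, and giving all
blocks a common bound yields the ratio directly. This replaces the first two
steps. Solving the problem exactly for each $y$ removes the third step. It also
reduces the fourth to counting the blocks, since $U_y$ is evaluated only at
$y$.

\section{Infinite Ranges}\label{app:infinite}

A footnote in~\cite{df} mentions an extension to countably infinite ranges.
Let $X$ and $Y$ have arbitrary ranges, with attributes still required to have
finite range, and put $E_y:=\range{X}\setminus\range{X|y}$. Then
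\[
\LeakS(X\to Y)=\sup_{y\in\range{Y}}\log(1+|E_y|),
\]
where an infinite $E_y$ contributes $+\infty$. To see this, fix $y$. If $E_y$
is finite, then $\mathcal{P}_y$ has $N(y):=1+|E_y|$ blocks, and
\eqref{eq:union} holds as before, with equality for $U_y$. If $E_y$ is
infinite, take any $j$ of its elements as singleton blocks and merge the rest
of $\range{X}$ into one block. The corresponding attribute has $j+1$ values in
all and one value given $y$, and $j$ is arbitrary. Taking the supremum over
$y$ completes the proof.

\end{document}
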